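# A Short Proof of Heavy-Traffic Insensitive Bounds for Weighted Proportional Fairness with Phase-Type File Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Massoulié–Roberts model of a bandwidth sharing network with Poisson arrivals, operated under weighted proportional fairness. Assuming a routing matrix of full row rank and a special class of phase-type file sizes, Wang, Maguluri, Srikant and Ying bounded the expected weighted number of flows in heavy traffic. The leading terms of their bounds are proportional to the number of critically loaded links and involve the file sizes only through their means. We give a short, self-contained proof of these bounds that covers all phase-type distributions. We stay within the drift method, but we replace their inner product, an integral of matrix exponentials, by a diagonal one whose properties take a few lines to check. One moment lemma then gives state-space collapse, and one quadratic identity gives the bounds.

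## 1. Introduction.

In the connection-level model of Massoulié and Roberts [13], files arrive at random and are sent along fixed routes through a network of links with finite capacities. A transfer in progress is called a *flow*. Under *weighted proportional fairness* [9], each route has a weight, and bandwidth is divided so as to maximize the weighted sum of the logarithms of the flows' rates.

Delay is measured by the number of flows present in steady state. Its distribution is rarely known explicitly, so one turns to the *heavy-traffic* regime, where some links are almost fully loaded. The purpose of this paper is to simplify the proof of the heavy-traffic bounds of Wang, Maguluri, Srikant and Ying [19].

### 1.1. Existing work.

For exponential file sizes, Bonald and Massoulié [3] proved stability with a Lyapunov function that is a weighted sum of squares in the proportionally fair case. Massoulié [12] treated phase-type sizes and equal weights with an entropy-like function. Paganini et al. [15] proved stability of a fluid model with general sizes, using an integral over residual file sizes.

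Diffusion limits were obtained by Kang et al. [8] and by Ye and Yao [21]. Proportional fairness is exactly insensitive to the file size distributions only in special networks [4]. However, for equal weights and a dense class of phase-type sizes, Vlasiou et al. [18] showed that the diffusion limit has an insensitive stationary distribution. For a single link with unequal weights, the policy is discriminatory processor sharing, and the heavy-traffic limit depends on second moments; see Verloop et al. [17].

Wang et al. [19] handled networks with arbitrary weights directly in steady state, using the drift method of Eryilmaz and Srikant [5] and Maguluri and Srikant [11]. Their phase-type distributions are built from Erlang blocks with distinct rates. Theirs is the closest work to ours, and we know of no other proof of their bounds.

### 1.2. Our results.

Let $\kappa_r$ be the weight of route $r$ and $\overline N_r$ its steady-state flow count. Suppose that arrivals are Poisson, with rates equal to $1-\epsilon$ times a vector under which $L_s$ links are critically loaded and none is overloaded. For phase-type file sizes and a routing matrix of full row rank, we prove that

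$$
\frac{L_s\min_r\kappa_r}{\epsilon}+o\Big(\frac1\epsilon\Big)\le \mathbb E\Big[\sum_r\kappa_r\overline N_r\Big]\le \frac{L_s\max_r\kappa_r}{\epsilon}+o\Big(\frac1\epsilon\Big). \tag{1}
$$

This is the main result of [19] (Theorem 4 there), without the restriction to Erlang blocks. On the way we prove their state-space collapse result (Theorem 3 there), with the same rate and in the same greater generality. The proof also identifies the limit of $\epsilon\,\mathbb E[\sum_r\kappa_r\overline N_r]$. As in [19], it is the leading terms of the bounds that are insensitive. The limit and the error terms may depend on the distributions.

### 1.3. Our techniques.

We keep the two-step plan of [19] and their cone. The use of Lagrange multipliers to obtain a negative drift, the Hölder estimate for unused bandwidth, and the appearance of $L_s$ as a trace also come from that paper. We prove everything we need about them. The simplification lies in three changes.

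*A diagonal inner product.* The central construction of [19] is an inner product whose block for a route with arrival rate $\lambda_r$ and phase-type parameters $(\pi_r,S_r)$ is

$$
\frac{\kappa_r}{\lambda_r}\int_0^\infty\frac{e^{S_rt}\mathbf 1\mathbf 1^Te^{S_r^Tt}}{\pi_r(-S_r)^{-1}e^{S_rt}\mathbf 1}\,dt .
$$

Its positive definiteness is proved by a controllability test, which uses the special form of $S_r$. Its coercivity requires a matrix identity and a lower bound on hazard rates. We show that this construction is unnecessary. It is enough to give phase $i$ the weight $\kappa_im_i/\rho_i$, where $m_i$ is the mean remaining file size in that phase and $\rho_i$ is the load of the phase. The choice comes from a classical recipe for positive linear systems, where the ratio of a left and a right positive vector gives a diagonal Lyapunov function; see [1, Chapter 6] and [16, Proposition 1].

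*One moment lemma.* In [19], state-space collapse is derived by modifying the tail recursion of Bertsimas et al. [2], inserting a second tail bound into it, and summing the resulting series. We instead apply one short lemma on powers of a distance, first to the origin and then to the cone. Bounding moments by drift inequalities is standard [6, 14]. Wang and Maguluri [20] use powers of a distance in a similar way for load balancing with abandonment.

*No comparison of coordinates.* A further lemma in [19] shows that the coordinates of the projected state are close to the Lagrange multipliers. We avoid it by moving the projection from the state onto the drift vector, where it is small in mean.

### 1.4. Organization.

Section 2 sets up the model and Section 3 states the results. Section 4 outlines the argument and states three lemmas. Section 5 contains the proofs, and Section 6 concludes.

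## 2. System model.

**Basic notation.** We write $\mathbf 1$ for the all-ones vector and $e^{(i)}$ for the $i$th standard basis vector. The letter $\ell$ always denotes a link, $r$ a route, and $i,j$ phases.

**Bandwidth sharing.** There are finitely many links, with capacities $C_\ell>0$, and finitely many routes, each using at least one link. The routing matrix $H$ has $h_{\ell r}=1$ if route $r$ uses link $\ell$, and $h_{\ell r}=0$ otherwise.

**Weighted proportionally fair policy.** Fix weights $\kappa_r>0$. When route $r$ carries $n_r$ flows, each of them is served at rate $x_r$, where $x$ solves

$$
\max_{x\ge0}\ \sum_{r:\,n_r>0}\kappa_rn_r\log x_r\quad\text{subject to}\quad\sum_rh_{\ell r}n_rx_r\le C_\ell\ \text{ for all }\ell, \tag{2}
$$

and $x_r=0$ on empty routes.

**Arrivals and service.** Flows arrive on route $r$ in a Poisson process of rate $(1-\epsilon)\lambda_r$, where $\lambda_r>0$ is fixed and $0<\epsilon<1$. All arrival processes and file sizes are independent. A file size on route $r$ is the absorption time of a Markov chain with a finite set $\mathcal I_r$ of transient phases, initial distribution $\pi_r$ on $\mathcal I_r$, and subgenerator $S_r$. We delete any phase that is never visited and make no other assumption.

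Let $\mathcal I$ be the disjoint union of the $\mathcal I_r$, and let $S$ be the block-diagonal matrix with blocks $S_r$. Thus $S_{ij}\ge0$ for $i\neq j$, and $s_i=-\sum_jS_{ij}\ge0$ is the absorption rate from phase $i$. For $i\in\mathcal I_r$, put $\kappa_i=\kappa_r$, $h_{\ell i}=h_{\ell r}$ and $a_i=\lambda_r\pi_{r,i}$. Since the phases are transient, $S$ is invertible. Define $m,\rho\in\mathbb R^{\mathcal I}$ by

$$
-Sm=\mathbf 1,\qquad -S^T\rho=a. \tag{3}
$$

Then $m_i$ is the mean time to absorption from phase $i$, and $\rho_i$ is $\lambda_r$ times the mean time the phase chain spends in $i$. Both are strictly positive.

**Heavy-traffic regime.** The spare capacity of link $\ell$ at $\epsilon=0$ is $\delta_\ell=C_\ell-\sum_ih_{\ell i}\rho_i$. We assume that $\delta_\ell\ge0$ for all $\ell$ and that the set $\mathcal L_s=\{\ell:\delta_\ell=0\}$ of *critically loaded* links is nonempty. Let $L_s$ be its size, and let $H_s$ consist of the corresponding rows of $H$. Heavy traffic is the limit $\epsilon\to0^+$.

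**Flow count process.** The state $n\in\mathbb Z_+^{\mathcal I}$ records the number of flows in each phase, so $n_r=\sum_{i\in\mathcal I_r}n_i$. Dividing all transition rates by $1-\epsilon$ affects neither positive recurrence nor the stationary distribution. Also, scaling all capacities in (2) scales the solution by the same factor. We therefore work throughout with the equivalent system that has arrival rates $\lambda_r$ and capacities

$$
\widehat C_\ell=C_\ell/(1-\epsilon).
$$

In this system, let $\Lambda_i=n_ix_r$ be the bandwidth given to phase $i\in\mathcal I_r$. Let $U_\ell=\widehat C_\ell-\sum_ih_{\ell i}\Lambda_i\ge0$ be the unused bandwidth on link $\ell$. The state jumps by $\xi$ at rate

$$
\nu(n,\xi)=\begin{cases}a_i,&\xi=e^{(i)},\\ \Lambda_iS_{ij},&\xi=e^{(j)}-e^{(i)},\ j\ne i,\\ \Lambda_is_i,&\xi=-e^{(i)}.\end{cases}
$$

Every state communicates with $0$, so the chain is irreducible. The rates are bounded in $n$ for each $\epsilon$, and uniformly so for $\epsilon\le1/2$. By (3), the drift vector is

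$$
g(n)=\sum_\xi\nu(n,\xi)\,\xi=a+S^T\Lambda=-S^T(\rho-\Lambda). \tag{4}
$$

**Inner product.** On $\mathbb R^{\mathcal I}$ we use

$$
\langle u,v\rangle=\sum_i\frac{\kappa_im_i}{\rho_i}\,u_iv_i \tag{5}
$$

and the induced norm $\|\cdot\|$. All projections refer to (5). We also use the equivalent norm $|v|=\sum_i\kappa_i|v_i|$, so that $|n|=\sum_r\kappa_rn_r$ is the quantity in (1). Neither norm depends on $\epsilon$.

## 3. Main results.

### 3.1. State-space collapse.

For each link, define $b^{(\ell)}\in\mathbb R^{\mathcal I}$ by $b^{(\ell)}_i=h_{\ell i}\rho_i/\kappa_i$. Following [19], consider the cone

$$
\mathcal K=\Big\{\sum_{\ell\in\mathcal L_s}\alpha_\ell b^{(\ell)}:\ \alpha_\ell\ge0\Big\}.
$$

Let $n_\parallel$ be the point of $\mathcal K$ nearest to $n$, and let $n_\perp=n-n_\parallel$.

**Theorem 1 (State-Space Collapse).** *In the model of Section 2, with Poisson arrivals and phase-type file sizes, the flow count process is positive recurrent for every $\epsilon\in(0,1)$. Let $\overline N$ have its stationary distribution. For every integer $k\ge1$, as $\epsilon\to0^+$,*

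$$
\mathbb E\|\overline N\|^k=O(\epsilon^{-k}),\qquad \mathbb E\|\overline N_\perp\|^k=O(\epsilon^{-k/2}).
$$

Distances to $\mathcal K$ in any two fixed norms agree up to constant factors. The theorem therefore holds in the norm of [19] as well.

### 3.2. Bounds on flow counts.

Let $P$ be the orthogonal projection onto $\operatorname{span}\mathcal K$, and put

$$
\theta_i=\frac{\|Pe^{(i)}\|^2}{\|e^{(i)}\|^2},\qquad\Gamma=\sum_i\kappa_i\theta_i .
$$

**Theorem 2 (Bounds on Flow Counts).** *In the setting of Theorem 1, for every integer $k>4$, as $\epsilon\to0^+$,*

$$
\mathbb E\Big[\sum_r\kappa_r\overline N_r\Big]=\frac{\Gamma}{\epsilon}+O\big(\epsilon^{-3/4-1/k}\big),
$$

*and*

$$
\operatorname{rank}(H_s)\min_r\kappa_r\le\Gamma\le\operatorname{rank}(H_s)\max_r\kappa_r .
$$

*In particular, if $H$ has full row rank, then $\operatorname{rank}(H_s)=L_s$ and (1) holds.*

## 4. Proof outlines of Theorems 1 and 2.

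The drift of a function $V$ is $\Delta V(n)=\sum_\xi\nu(n,\xi)\big(V(n+\xi)-V(n)\big)$. We use three standard facts about irreducible chains with bounded rates and finitely many possible jumps. In the last two, the chain is positive recurrent and expectations are stationary.

- **(F1)** If $V\ge0$ and $\Delta V\le-1$ outside a finite set, then the chain is positive recurrent.
- **(F2)** If $V,f_1,f_2$ are finite and nonnegative and $\Delta V\le-f_1+f_2$, then $\mathbb Ef_1\le\mathbb Ef_2$.
- **(F3)** If $V$ is integrable, then $\mathbb E\,\Delta V=0$.

The first two are Foster's criterion and the comparison theorem [14, Theorems 11.3.4 and 14.3.7], applied to the uniformized chain. The third follows from the balance equations and Fubini's theorem.

Inside an expectation, functions of the state are evaluated at $\overline N$. The letter $A$ denotes a positive constant that may change from one occurrence to the next. It may depend on the model data and on $k$, but not on $n$ or $\epsilon$. Statements involving $A$ are for $\epsilon\le1/2$.

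The proof has two steps.

**Step 1.** Bound the moments of the distances from $\overline N$ to the origin and to $\mathcal K$.

**Step 2.** Apply (F3) to $\|Pn\|^2$.

Both steps rest on the following lemma, which takes the place of properties (P1′) and (P2′) in [19].

**Lemma 1 (Properties of the Inner Product).** *Let $u\in\mathbb R^{\mathcal I}$.*

*(a) For every link $\ell$, we have $\langle b^{(\ell)},-S^Tu\rangle=\sum_ih_{\ell i}u_i$.*

*(b) If $q\in\mathbb R_+^{\mathcal I}$ is constant on each $\mathcal I_r$ and $d_i=q_iu_i/\kappa_i$, then $\langle d,-S^Tu\rangle\ge\frac12\sum_iq_iu_i^2/\rho_i$.*

### 4.1. Proof outline of Theorem 1 (State-Space Collapse).

For each state, fix Lagrange multipliers $p_\ell\ge0$ for (2) with capacities $\widehat C_\ell$. They exist because the constraints are linear. Put $q_i=\sum_\ell h_{\ell i}p_\ell$. The optimality conditions give

$$
\kappa_in_i=q_i\Lambda_i,\qquad p_\ell U_\ell=0,\qquad |n|=\sum_\ell p_\ell\widehat C_\ell. \tag{6}
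$$

The first identity reads $0=0$ on empty routes. The third follows by summing the first over $i$ and using the second.

The multipliers define a point $y$ of the cone and a remainder $w$:

$$
y=\sum_{\ell\in\mathcal L_s}p_\ell b^{(\ell)}\in\mathcal K,\qquad w=n-y .
$$

We control $w$ through the nonnegative quantity

$$
D=\frac12\sum_i\frac{q_i(\rho_i-\Lambda_i)^2}{\rho_i}+\sum_{\ell\notin\mathcal L_s}p_\ell\delta_\ell .
$$

**Lemma 2 (Drift Bounds).** *In every state,*

$$
\langle n,g\rangle\le-\epsilon|n|-D, \tag{7}
$$

$$
\langle y,g\rangle=-\frac{\epsilon}{1-\epsilon}|y|, \tag{8}
$$

$$
\langle n_\perp,g\rangle\le-D+A\epsilon|n|, \tag{9}
$$

$$
\|n_\perp\|^2\le\|w\|^2\le A|n|D. \tag{10}
$$

Stability follows from (7). The two moment estimates come from two applications of the next lemma.

**Lemma 3 (Moment Bounds).** *Suppose the chain is positive recurrent. Let $v(n)$ be the point nearest to $n$ in a fixed nonempty closed convex set, and let $Y(n)=\|n-v(n)\|$. Suppose that, for some $\gamma\in(0,1]$ and some function $f\ge0$,*

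$$
\langle n-v(n),g(n)\rangle\le-\gamma Y(n)+f(n)\quad\text{for all }n.
$$

*Then $\mathbb E(\gamma Y)^k\le A\,\mathbb E(1+f)^k$ for every integer $k\ge1$, with $A$ independent of $\gamma$ and $f$.*

### 4.2. Proof outline of Theorem 2 (Bounds on Flow Counts).

Expanding the square gives

$$
\Delta\|Pn\|^2=2\langle Pn,g\rangle+Q(n),\qquad Q(n)=\sum_\xi\nu(n,\xi)\|P\xi\|^2 .
$$

Since $Py=y$ and $P$ is self-adjoint, $\langle Pn,g\rangle=\langle y,g\rangle+\langle w,Pg\rangle$. Theorem 1 allows us to apply (F3), and with (8) we get

$$
\frac{\epsilon}{1-\epsilon}\,\mathbb E|y|=\mathbb E\langle w,Pg\rangle+\frac12\,\mathbb EQ. \tag{11}
$$

We will show that

- (i) $\mathbb E|y|=\mathbb E|\overline N|+O(\epsilon^{-3/4})$;
- (ii) $\mathbb E\langle w,Pg\rangle=O(\epsilon^{1/4-1/k})$;
- (iii) $\frac12\mathbb EQ=\Gamma$.

## 5. Proofs of Theorems 1 and 2.

### 5.1. Proof of Theorem 1 (State-Space Collapse).

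We first deduce the theorem from Lemmas 2 and 3, and then prove the three lemmas.

For fixed $\epsilon\in(0,1)$, inequality (7) gives

$$
\Delta\|n\|^2\le-2\epsilon|n|+\sum_\xi\nu(n,\xi)\|\xi\|^2 .
$$

The last sum is bounded in $n$, so the chain is positive recurrent by (F1).

Choose a constant $c\in(0,1]$ with $|n|\ge c\|n\|$. By (7), Lemma 3 applies to the set $\{0\}$ with $\gamma=c\epsilon$ and $f=0$. Hence $\mathbb E(\epsilon\|\overline N\|)^k\le A$.

Next, (10) gives $\sqrt\epsilon\,\|n_\perp\|\le\sqrt{A\epsilon|n|D}\le D+A\epsilon|n|$. Together with (9), this yields

$$
\langle n_\perp,g\rangle\le-\sqrt\epsilon\,\|n_\perp\|+A\epsilon|n| .
$$

So Lemma 3 applies to the set $\mathcal K$ with $\gamma=\sqrt\epsilon$ and $f=A\epsilon|n|$. We have just bounded the moments of this $f$, and therefore $\mathbb E(\sqrt\epsilon\,\|\overline N_\perp\|)^k\le A$. ∎

#### 5.1.1. Proof of Lemma 1 (Properties of the Inner Product).

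If $S_{ij}\ne0$, then $i$ and $j$ belong to the same route, so $h_{\ell i}=h_{\ell j}$ and $q_i=q_j$. Part (a) follows from $-Sm=\mathbf 1$:

$$
\langle b^{(\ell)},-S^Tu\rangle=\sum_{i,j}u_i(-S_{ij})m_jh_{\ell j}=\sum_ih_{\ell i}u_i .
$$

For (b), let $T_{ij}=\rho_i(-S_{ij})m_j$ and $z_i=\sqrt{q_i}\,u_i/\rho_i$. The off-diagonal entries of $T$ are nonpositive. By (3), its $i$th row sums to $\rho_i$ and its $i$th column sums to $a_im_i\ge0$. Since $z_iz_j\le(z_i^2+z_j^2)/2$, with equality when $i=j$,

$$
\langle d,-S^Tu\rangle=\sum_{i,j}T_{ij}z_iz_j\ge\frac12\sum_{i,j}T_{ij}(z_i^2+z_j^2)=\frac12\sum_i(\rho_i+a_im_i)z_i^2\ge\frac12\sum_i\frac{q_iu_i^2}{\rho_i}.\qquad∎
$$

#### 5.1.2. Proof of Lemma 2 (Drift Bounds).

Take $u=\rho-\Lambda$ and $d_i=q_iu_i/\kappa_i$. Then $g=-S^Tu$ by (4), and the first identity in (6) says that

$$
n=\sum_\ell p_\ell b^{(\ell)}-d. \tag{12}
$$

By Lemma 1(a),

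$$
\langle b^{(\ell)},g\rangle=(C_\ell-\delta_\ell)-(\widehat C_\ell-U_\ell)=U_\ell-\epsilon\widehat C_\ell-\delta_\ell. \tag{13}
$$

Taking the inner product of (12) with $g$ and using (6), we obtain

$$
\langle n,g\rangle=-\epsilon|n|-\sum_\ell p_\ell\delta_\ell-\langle d,g\rangle .
$$

Lemma 1(b) now gives (7).

Consider $v=\sum_{\ell\in\mathcal L_s}\alpha_\ell b^{(\ell)}$ with $\alpha_\ell\ge0$. Then $|v|=\sum_{\ell\in\mathcal L_s}\alpha_\ell C_\ell$, so (13) gives

$$
\langle v,g\rangle=\sum_{\ell\in\mathcal L_s}\alpha_\ell U_\ell-\frac{\epsilon}{1-\epsilon}|v| .
$$

For $v=y$, the sum vanishes by (6), which proves (8). For $v=n_\parallel$, the sum is nonnegative and $\|n_\parallel\|\le\|n\|$, so $\langle n_\parallel,g\rangle\ge-A\epsilon|n|$. Subtracting this from (7) proves (9).

Finally, $\|n_\perp\|\le\|w\|$ because $y\in\mathcal K$. By (12), $w=\sum_{\ell\notin\mathcal L_s}p_\ell b^{(\ell)}-d$. By (6), every $p_\ell$ and every $q_i$ is at most $A|n|$. Since $\delta_\ell>0$ for $\ell\notin\mathcal L_s$,

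$$
\|w\|^2\le A\Big(\sum_{\ell\notin\mathcal L_s}p_\ell^2+\sum_iq_i^2u_i^2\Big)\le A|n|\Big(\sum_{\ell\notin\mathcal L_s}p_\ell+\sum_iq_iu_i^2\Big)\le A|n|D .
$$

This proves (10). ∎

#### 5.1.3. Proof of Lemma 3 (Moment Bounds).

We have $Y(n+\xi)\le\|n-v(n)+\xi\|$. The function $z\mapsto\|z\|^{k+1}$ has gradient $(k+1)\|z\|^{k-1}z$ and a Hessian of norm at most $k(k+1)\|z\|^{k-1}$. Jumps and rates are bounded, so Taylor's theorem at $z=n-v(n)$ and the hypothesis give

$$
\begin{aligned}
\Delta Y^{k+1}&\le(k+1)Y^{k-1}\langle n-v(n),g\rangle+A(1+Y)^{k-1}\\
&\le-2\gamma Y^k+A(1+f)(1+Y)^{k-1}.
\end{aligned}
$$

Multiply by $\gamma^{k-1}$, and use $\gamma\le1$ and then Young's inequality:

$$
\Delta\big(\gamma^{k-1}Y^{k+1}\big)\le-2(\gamma Y)^k+A(1+f)(1+\gamma Y)^{k-1}\le-(\gamma Y)^k+A(1+f)^k .
$$

The lemma follows from (F2). ∎

### 5.2. Proof of Theorem 2 (Bounds on Flow Counts).

Applying (F3) to each coordinate of $n$ gives $\mathbb Eg=0$. By (4), the invertibility of $S$, and (13), it follows that

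$$
\mathbb E\Lambda=\rho,\qquad\mathbb EU_\ell=\epsilon\widehat C_\ell\quad\text{for }\ell\in\mathcal L_s. \tag{14}
$$

We now treat the three terms of (11).

**(i)** Since $g$ is bounded, (9) gives $D\le A(\|n_\perp\|+\epsilon|n|)$. By (10), the Cauchy–Schwarz inequality and Theorem 1,

$$
\mathbb E\|w\|^k\le A\Big(\mathbb E|\overline N|^k\Big)^{1/2}\Big(\mathbb E\big(\|\overline N_\perp\|+\epsilon|\overline N|\big)^k\Big)^{1/2}\le A\epsilon^{-3k/4}. \tag{15}
$$

As $|n|$ and $|y|$ differ by at most $A\|w\|$, we get $\mathbb E|y|=\mathbb E|\overline N|+O(\epsilon^{-3/4})$.

**(ii)** The map $v\mapsto\sum_{\ell\in\mathcal L_s}|\langle b^{(\ell)},v\rangle|$ is a norm on $\operatorname{span}\mathcal K$, and $\langle b^{(\ell)},Pg\rangle=\langle b^{(\ell)},g\rangle$ for $\ell\in\mathcal L_s$. Hence (13) gives

$$
\|Pg\|\le A\sum_{\ell\in\mathcal L_s}\big(U_\ell+\epsilon\widehat C_\ell\big).
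$$

By (14), $\mathbb E\|Pg\|\le A\epsilon$. Since $Pg$ is bounded, also $\mathbb E\|Pg\|^{k/(k-1)}\le A\epsilon$. Hölder's inequality and (15) yield

$$
\big|\mathbb E\langle w,Pg\rangle\big|\le A\,\epsilon^{-3/4}\,\epsilon^{1-1/k}=A\,\epsilon^{1/4-1/k}.
$$

**(iii)** For $i\in\mathcal I_r$ we have $\langle b^{(\ell)},e^{(i)}/m_i\rangle=h_{\ell r}$. These inner products determine the projection of $e^{(i)}/m_i$. Thus $Pe^{(i)}=m_i\phi_r$ for a vector $\phi_r$ that depends only on the route. By (14), route $r$ contributes to $\mathbb EQ$ the amount $\|\phi_r\|^2$ times

$$
\begin{aligned}
&\sum_{i\in\mathcal I_r}\Big[a_im_i^2+\rho_i\Big(\sum_jS_{ij}(m_j-m_i)^2+s_im_i^2\Big)\Big]\\
&\qquad=\sum_{i\in\mathcal I_r}\Big[a_im_i^2+\rho_i\Big(\sum_jS_{ij}m_j^2+2m_i\Big)\Big]=2\sum_{i\in\mathcal I_r}\rho_im_i .
\end{aligned}
$$

The first equality uses $\sum_jS_{ij}=-s_i$ and $Sm=-\mathbf 1$. The second uses $S^T\rho=-a$. On the other hand, $\|e^{(i)}\|^2=\kappa_im_i/\rho_i$, so $\kappa_i\theta_i=\rho_im_i\|\phi_r\|^2$. Therefore

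$$
\frac12\,\mathbb EQ=\sum_r\|\phi_r\|^2\sum_{i\in\mathcal I_r}\rho_im_i=\sum_i\kappa_i\theta_i=\Gamma. \tag{16}
$$

Substituting (i)–(iii) into (11) gives

$$
\mathbb E|\overline N|=\frac{1-\epsilon}{\epsilon}\Big(\Gamma+O(\epsilon^{1/4-1/k})\Big)+O(\epsilon^{-3/4})=\frac\Gamma\epsilon+O\big(\epsilon^{-3/4-1/k}\big).
$$

It remains to bound $\Gamma$. The inner product is diagonal, so the vectors $e^{(i)}/\|e^{(i)}\|$ form an orthonormal basis. Hence

$$
\sum_i\theta_i=\operatorname{tr}P=\dim\operatorname{span}\mathcal K=\operatorname{rank}(H_s),
$$

where the last equality holds because $\sum_{\ell\in\mathcal L_s}\alpha_\ell b^{(\ell)}=0$ exactly when $H_s^T\alpha=0$. Since every $\theta_i\ge0$, the bounds on $\Gamma=\sum_i\kappa_i\theta_i$ follow. ∎

**Remark.** When $H_s$ has full row rank, $\Gamma$ can be written without reference to phases. Let $F_r$ be a file size on route $r$, and put

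$$
\sigma_r=\sum_{i\in\mathcal I_r}\rho_im_i=\lambda_r\pi_rS_r^{-2}\mathbf 1=\tfrac12\lambda_r\mathbb E[F_r^2].
$$

The Gram matrix of $(b^{(\ell)})_{\ell\in\mathcal L_s}$ is $G=H_s\operatorname{diag}(\sigma_r/\kappa_r)H_s^T$, and $\|\phi_r\|^2=(H_s^TG^{-1}H_s)_{rr}$. So (16) reads

$$
\Gamma=\operatorname{tr}\big(G^{-1}H_s\operatorname{diag}(\sigma_r)H_s^T\big).
$$

For a single link this equals $\sum_r\sigma_r\big/\sum_r(\sigma_r/\kappa_r)$, the constant known from discriminatory processor sharing [17]. Analogous formulas in terms of a projection appear for MaxWeight scheduling in [7, 10].

## 6. Conclusions and future work.

A diagonal inner product suffices for the drift analysis of weighted proportional fairness with Poisson arrivals and phase-type file sizes. With it, the state-space collapse and the heavy-traffic insensitive bounds of [19] follow from the optimality conditions (6), the linear equations (3), and basic facts about Markov chains.

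Our error constants depend on the phase-type representation, so the results do not pass to general file size distributions by approximation. The formula for $\Gamma$ nevertheless makes sense whenever the file sizes have finite second moments. It would be interesting to know whether it gives the heavy-traffic limit in that generality.
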